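# Transductive Active Learning: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In transductive active learning, a Gaussian process is observed on one set of points in order to predict it on another. Hübotter et al. (2024) gave rates at which two greedy rules, ITL and VTL, drive the posterior variance of every target to its smallest attainable value. We give a one-page proof of their theorem. It rests on one identity: the variance that remains to be removed at a target is a fixed linear combination of that target's posterior covariances with the observable points. The proof does not need the submodularity assumption of the original theorem. It also sharpens the rate of ITL from $\gamma/\sqrt n$ to $\sqrt{\gamma/n}$, where $\gamma$ is the information capacity, and the rate of VTL to $1/n$.

## 1 Introduction

A learner often cannot take measurements where it has to make predictions. It may query an unknown function $f$ on a *sample space* $\mathcal S$, yet be judged on a different *target space* $\mathcal A$. A natural strategy, going back to MacKay (1992), is to always make the query that most reduces uncertainty about the targets. This raises the question:

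*Does greedy sampling extract everything that $\mathcal S$ can reveal about $\mathcal A$, and how quickly?*

Hübotter et al. (2024, Theorem 3.3) answer it for Gaussian processes, assuming that uncertainty reduction is submodular. Their proof first shows that the one-step gains decay. It then runs an auxiliary greedy algorithm to build an "approximate Markov boundary", a batch of observations that is nearly as informative as all of $\mathcal S$. Submodularity bounds the gain of this batch by one-step gains, and finally the size of the batch is balanced against its accuracy.

**One observation in place of a batch.** We show directly that, whenever a target has variance left to remove, a *single* observation makes quantifiable progress on it. This adapts the classical analysis of greedy approximation in Hilbert spaces (DeVore & Temlyakov, 1996). Our contributions are:

- **A short proof (Section 3.1, Appendix A):** We prove both bounds of the theorem for both rules, using only Gaussian conditioning and elementary properties of mutual information.
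- **Stronger conclusions (Sections 3.1 and 3.2):** The same proof removes the submodularity assumption and improves the rates. An example shows that the exponent $1/2$ for ITL is optimal.

## 2 Problem Setting

We work in the setting of Hübotter et al. (2024). Let $f\sim\mathcal{GP}(\mu,k)$ on a domain $\mathcal X$, and let $\mathcal A,\mathcal S\subseteq\mathcal X$ be finite and nonempty. Their extension to continuous sample spaces is covered in Appendix B.1. In round $n$, the learner picks $x_n\in\mathcal S$ and observes $y_n=f_{x_n}+\varepsilon_n$, where the noise is independent, centered and Gaussian with known variance $\rho^2(x_n)>0$. Points may be picked repeatedly.

We write $\mathcal D_n$ for the first $n$ observations, $y_s$ for a fresh observation at $s$, and
$$k_n(x,x')=\operatorname{Cov}(f_x,f_{x'}\mid\mathcal D_n),\qquad \sigma_n^2(x)=k_n(x,x).$$
The *irreducible* and the *reducible* variance at $x$ are
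$$\eta_{\mathcal S}^2(x)=\operatorname{Var}(f_x\mid f_{\mathcal S}),\qquad r_n(x)=\sigma_n^2(x)-\eta_{\mathcal S}^2(x).$$

**Background on Gaussian conditioning.** The covariance $k_n$ depends on the locations $x_1,\dots,x_n$ and not on the observed values. One more observation at $s$ lowers the variance at $x$ by
$$\delta_n(x,s)=\frac{k_n(x,s)^2}{\sigma_n^2(s)+\rho^2(s)}.\tag{1}$$
In particular, $\sigma_n(x)$ and $r_n(x)$ are nonincreasing in $n$.

**Background on information theory.** For $x\in\mathcal A$ with $\sigma_n(x)>0$,
$$\frac{\delta_n(x,s)}{\sigma_n^2(x)}\le-\log\Big(1-\frac{\delta_n(x,s)}{\sigma_n^2(x)}\Big)=2\,\mathrm I(f_x;y_s\mid\mathcal D_n)\le2\,\mathrm I(f_{\mathcal A};y_s\mid\mathcal D_n).\tag{2}$$
The equality is the formula for the mutual information of two Gaussian variables. The last step holds because $f_x$ is a coordinate of $f_{\mathcal A}$.

The *information capacity* $\gamma_{\mathcal A,\mathcal S}(n)$ is the maximum of $\mathrm I(f_{\mathcal A};y_X)$ over multisets $X$ of at most $n$ points of $\mathcal S$. It is nondecreasing in $n$.

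### 2.1 Algorithms

The two decision rules maximize, respectively, the information gained about the targets and the reduction of their total variance:
$$x_{n+1}\in\operatorname*{arg\,max}_{s\in\mathcal S}\ \mathrm I(f_{\mathcal A};y_s\mid\mathcal D_n),\tag{ITL}$$
$$x_{n+1}\in\operatorname*{arg\,max}_{s\in\mathcal S}\ \sum_{x\in\mathcal A}\delta_n(x,s).\tag{VTL}$$
Ties are broken arbitrarily. Neither objective depends on observed values, so we may regard the selected sequence as fixed.

## 3 Main Results

### 3.1 Convergence Guarantees

The following is Theorem 3.3 of Hübotter et al. (2024), without its hypotheses of submodularity and sublinear information capacity.

**Theorem 3.1 (Convergence rates).** *Suppose the points are chosen by ITL or by VTL. There are constants $C,C'$, depending only on $k,\rho,\mathcal A,\mathcal S$, such that for all $n\ge1$,*
$$\sigma_n^2(x)\le\eta_{\mathcal S}^2(x)+C\,\frac{\gamma_{\mathcal A,\mathcal S}(n)}{\sqrt n}\qquad\text{for all }x\in\mathcal A,\tag{3}$$
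$$\sigma_n^2(x)\le C'\,\frac{\gamma_{\mathcal A,\mathcal S}(n)}{n}\qquad\text{for all }x\in\mathcal A\cap\mathcal S.\tag{4}$$

The proof uses the coefficients of the best predictor of $f_x$ from $f_{\mathcal S}$. Gaussian conditional means are affine, even if the covariance matrix is singular. So for each $x\in\mathcal A$ we can fix weights $w_x\in\mathbb R^{\mathcal S}$ with
$$\mathbb E[f_x\mid f_{\mathcal S}]=\text{const}+\sum_{s\in\mathcal S}w_x(s)f_s.$$
For $x\in\mathcal S$, we take $w_x$ to be the indicator of $x$. Set
$$\sigma^2=\max_{x\in\mathcal A}\sigma_0^2(x),\qquad\tilde\sigma^2=\max_{s\in\mathcal S}\big(\sigma_0^2(s)+\rho^2(s)\big),\qquad L_x=\tilde\sigma^2\|w_x\|_1^2,\qquad L=\max_{x\in\mathcal A}L_x.$$

**Lemma 3.2 (One observation makes progress).** *After any $n\ge0$ observations in $\mathcal S$, every $x\in\mathcal A$ satisfies*
$$0\le r_n(x)=\sum_{s\in\mathcal S}w_x(s)\,k_n(x,s),\tag{5}$$
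*and consequently*
$$r_n(x)^2\le L_x\max_{s\in\mathcal S}\delta_n(x,s).\tag{6}$$

The weights in (5) do not change with $n$. A large reducible variance therefore forces a large posterior covariance with some observable point. A greedy rule does at least as well on its own objective as it would by observing that point. Adding up this progress over the rounds gives explicit rates.

**Proposition 3.3 (Explicit rates).** *For all $n\ge1$ and $x\in\mathcal A$,*
$$\text{ITL satisfies}\qquad r_n(x)^2\le2L_x\,\sigma_n^2(x)\,\frac{\gamma_{\mathcal A,\mathcal S}(n)}n,\tag{7}$$
$$\text{VTL satisfies}\qquad r_n(x)\le\frac{|\mathcal A|^2L}{n}.\tag{8}$$

Each of these inequalities implies both parts of Theorem 3.1 for its rule. The complete proofs are in Appendix A.

### 3.2 Discussion

**Why is submodularity unnecessary?** The original proof uses it to compare a batch with single observations, and to ensure that the one-step gains decrease over time. Our proof has no batch. The only monotonicity in time that it needs is that of the posterior variance, which always holds.

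**How do the bounds compare?** For ITL, we obtain the original constant $C'=2\tilde\sigma^2$ and a constant $C$ that is no larger than the original one (Appendix B.2). For VTL, our constant is quadratic rather than linear in $|\mathcal A|$, but the rate is $1/n$ at every target. As written, the original argument reaches (3) with the larger capacity $\gamma_{\mathcal X,\mathcal X}(n)$ and spells out (4) only for ITL. Appendix A covers all cases as stated.

**Do the two rules really have different rates?** They do. Appendix B.3 gives a submodular instance on three points in which ITL leaves reducible variance at least $1/\sqrt{n+1}$ at one target, while VTL achieves $O(1/n)$ by (8).

## 4 Related Work

**Transductive active learning.** Entropy-based and variance-based rules for specified targets go back to MacKay (1992) and Seo et al. (2000). The convergence theorem is due to Hübotter et al. (2024). It has since been applied to language models (Hübotter et al., 2025) and to causal inference (Gao & Sejdinovic, 2025; Gao et al., 2026). These works build on the original analysis and keep a submodularity or weak submodularity assumption. We know of no earlier simplification of its proof.

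**Greedy approximation.** Two of our ideas come from the analysis of greedy algorithms by DeVore & Temlyakov (1996). The first is to bound a squared residual by an $\ell_1$ norm times the residual's largest inner product with a dictionary element. The second is to solve the recursion $a_{n+1}\le a_n-ca_n^2$ that results. Karvonen & Santin (2026) use a refinement of this scheme for noise-free sequential Bayesian quadrature with a single target functional. Identity (5) makes the scheme available with noisy observations, several targets and an irreducible remainder.

**Other work on sequential design.** Bounding a sum of one-step gains by the information capacity follows Srinivas et al. (2010), and is also part of the original proof. Bect et al. (2019) prove consistency, without rates, for a family of uncertainty reduction strategies. Takeno et al. (2025) obtain rates for variance reduction when the targets are observable and the search is restricted to points of high variance. Mussmann (2026) shows that the reciprocal of the risk in Bayesian linear regression is approximately submodular, and deduces an approximation ratio for greedy variance reduction. Our argument for VTL also tracks a reciprocal, but makes no comparison with an optimal design.

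## 5 Conclusion

The convergence of ITL and VTL follows from one covariance identity and one summation per rule. Submodularity plays no role. The geometry of $\mathcal S$ enters the rates of Proposition 3.3 through the $\ell_1$ norm of the prediction weights, which is finite even when the kernel matrix is singular.

# Appendices

Appendix A contains the entire proof of Theorem 3.1. Appendix B contains complements on which that proof does not depend.

## A Proofs

### A.1 Proof of Lemma 3.2

The Gaussian residual $\xi=f_x-\mathbb E[f_x\mid f_{\mathcal S}]$ has variance $\eta_{\mathcal S}^2(x)$. It is independent of $f_{\mathcal S}$ and the noise jointly, and hence of $(f_{\mathcal S},\mathcal D_n)$. So, given $\mathcal D_n$, the decomposition
$$f_x=\text{const}+\sum_{s}w_x(s)f_s+\xi$$
still has a last term that is independent of the rest and has variance $\eta_{\mathcal S}^2(x)$. It follows that $\sigma_n^2(x)\ge\eta_{\mathcal S}^2(x)$ and $\operatorname{Cov}(f_x,\xi\mid\mathcal D_n)=\eta_{\mathcal S}^2(x)$. Taking the posterior covariance of both sides with $f_x$ gives
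$$\sigma_n^2(x)=\sum_sw_x(s)\,k_n(x,s)+\eta_{\mathcal S}^2(x),$$
which is (5). Hence $r_n(x)^2\le\|w_x\|_1^2\max_sk_n(x,s)^2$. By (1), $k_n(x,s)^2\le\tilde\sigma^2\delta_n(x,s)$, and (6) follows. ∎

### A.2 Proof of Proposition 3.3

**ITL.** If $\sigma_n(x)=0$, then $r_n(x)=0$ and (7) holds. Otherwise, for $0\le i<n$,
$$\frac{r_n(x)^2}{\sigma_n^2(x)}\overset{(i)}\le\frac{r_i(x)^2}{\sigma_i^2(x)}\overset{(ii)}\le L_x\max_{s\in\mathcal S}\frac{\delta_i(x,s)}{\sigma_i^2(x)}\overset{(iii)}\le2L_x\,\mathrm I(f_{\mathcal A};y_{i+1}\mid\mathcal D_i).$$
Here $(i)$ holds because $r_i(x)/\sigma_i(x)=\sigma_i(x)-\eta_{\mathcal S}^2(x)/\sigma_i(x)$ is nonnegative and nonincreasing in $i$; $(ii)$ is (6); and $(iii)$ combines (2) with the ITL rule.

By the chain rule, the $n$ mutual informations on the right sum to $\mathrm I(f_{\mathcal A};y_{1:n})\le\gamma_{\mathcal A,\mathcal S}(n)$. Averaging over $i$ gives (7).

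**VTL.** Let $R_i=\sum_{x\in\mathcal A}r_i(x)$. Since $r_n(x)\le R_n$, it suffices to bound $R_n$, and we may assume $R_n>0$. For $0\le i<n$,
$$R_iR_{i+1}\overset{(i)}\le|\mathcal A|^2\max_{x\in\mathcal A}r_i(x)^2\overset{(ii)}\le|\mathcal A|^2L\max_{s\in\mathcal S}\sum_{x\in\mathcal A}\delta_i(x,s)\overset{(iii)}=|\mathcal A|^2L\,(R_i-R_{i+1}).$$
Here $(i)$ uses $0<R_{i+1}\le R_i\le|\mathcal A|\max_xr_i(x)$; $(ii)$ uses (6) and $\delta_i\ge0$; and $(iii)$ is the VTL rule.

Dividing by $R_iR_{i+1}$ and summing over $i$ gives
$$n\le|\mathcal A|^2L\Big(\frac1{R_n}-\frac1{R_0}\Big)\le\frac{|\mathcal A|^2L}{R_n},$$
which proves (8). ∎

### A.3 Proof of Theorem 3.1

For $x\in\mathcal A\cap\mathcal S$, we have $r_n(x)=\sigma_n^2(x)$ and $L_x=\tilde\sigma^2$. Let $g=\gamma_{\mathcal A,\mathcal S}(1)$.

If $g=0$, then $k$ vanishes on $\mathcal A\times\mathcal S$. By (5), $r_n(x)\le r_0(x)=0$ for all $x\in\mathcal A$, so both bounds hold.

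If $g>0$, we use $\gamma_{\mathcal A,\mathcal S}(n)/g\ge1$.

- For ITL, (7) and $\sigma_n(x)\le\sigma$ give (3) with $C=\sigma\sqrt{2L/g}$. For $x\in\mathcal A\cap\mathcal S$, (7) reads $\sigma_n^4(x)\le2\tilde\sigma^2\sigma_n^2(x)\gamma_{\mathcal A,\mathcal S}(n)/n$, which gives (4) with $C'=2\tilde\sigma^2$.
- For VTL, (8) gives (3) and (4) with $C=C'=|\mathcal A|^2L/g$. ∎

## B Complements

### B.1 Continuous Sample Spaces

Hübotter et al. (2024, Appendix C.6.4) extend their theorem to infinite $\mathcal S$ when $k(x,x')=\phi(x)^\top\phi(x')$ for a feature map $\phi:\mathcal X\to\mathbb R^d$. As there, we take the maxima defining the rules, $\tilde\sigma^2$ and the capacity to exist.

Choose at most $d$ points of $\mathcal S$ whose features span those of all of $\mathcal S$. Every $f_s$ with $s\in\mathcal S$ is almost surely an affine function of the values of $f$ at these points. Hence each $w_x$ can be taken to be finitely supported. Appendix A then applies unchanged, with maxima of $\delta_n(x,\cdot)$ read as suprema.

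### B.2 Size of the Constants

Suppose the kernel matrix $K_{\mathcal{SS}}$ has smallest eigenvalue $\lambda>0$, as the original proof requires. Then $w_x=K_{\mathcal{SS}}^{-1}K_{\mathcal Sx}$. By (1) and (2), $k(x,s)^2\le2\sigma^2\tilde\sigma^2g$ for all $x\in\mathcal A$ and $s\in\mathcal S$. Therefore
$$\|w_x\|_1^2\le\frac{|\mathcal S|}{\lambda^2}\sum_{s\in\mathcal S}k(x,s)^2\le\frac{2|\mathcal S|^2\sigma^2\tilde\sigma^2g}{\lambda^2}.$$
For $g>0$, this gives $L/g\le2|\mathcal S|^2\sigma^2\tilde\sigma^4/\lambda^2$, so the constants of Appendix A.3 stay bounded when $g$ is small. In particular, for ITL,
$$C\le\frac{2|\mathcal S|\sigma^2\tilde\sigma^2}{\lambda}.$$
The constant in the original proof is this expression plus $2\sigma^2$, with the maxima defining $\sigma^2$ and $\tilde\sigma^2$ taken over all of $\mathcal X$.

### B.3 The Exponent for ITL Is Optimal

**Example B.1.** Let $f_a,f_b,\xi$ be independent standard Gaussians, and let $f_c=f_b+\xi$. Take $\mathcal S=\{a,b\}$, $\mathcal A=\{a,c\}$ and $\rho=1$. After $p$ observations at $a$ and $q$ at $b$, the two targets are independent, with variances $\frac1{p+1}$ and $1+\frac1{q+1}$. The information gains of observing $a$ and $b$ are then
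$$\frac12\log\Big(1+\frac1{p+1}\Big)\qquad\text{and}\qquad\frac12\log\Big(1+\frac1{(q+1)(q+3)}\Big).$$
Both are nonincreasing in $(p,q)$, so the instance is submodular.

During the first $n$ rounds, ITL can choose $b$ only if $(q+1)(q+3)\le p+1\le n$. The final number $Q$ of observations at $b$ therefore satisfies $Q(Q+2)\le n$, and so
$$r_n(c)=\frac1{Q+1}\ge\frac1{\sqrt{n+1}}.$$
In this instance $\gamma_{\mathcal A,\mathcal S}(n)\le\frac12\log\big(2(n+1)\big)$. Thus, for ITL, the $\sqrt n$ in (3) cannot be replaced by any larger power of $n$.
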